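# Local REM: From Global Scans To Degree-Sensitive Residual Entropy Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual entropy minimization (REM) hides the community structure of a connected network by repeatedly adding an edge that minimizes the normalized residual entropy. Liu et al. (NeurIPS 2019) find each such edge in $O(Ln)$ time, where $n$ is the number of vertices and $L$ is the number of communities. We give two deterministic, exact implementations whose time bounds do not depend on $L$. Both use near-linear preprocessing and, like the original, count an operation on real numbers as one step. The first finds and adds an optimal edge $\{u,v\}$ in worst-case time $O((d_u+d_v)\log^3 n)$, where $d_u,d_v$ are the degrees of its endpoints. The second takes amortized time $O(\kappa\log^4 n)$ per edge, where $\kappa$ is the degeneracy of the final graph. This is $O(\sqrt m\log^4 n)$ when the final graph has $m$ edges, and it is polylogarithmic when $\kappa$ is bounded.

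## 1 Introduction

The communities of a social network say a great deal about its users. A publisher who wants to protect this information can add dummy edges before releasing the network, so that community detectors no longer recover the true partition. Liu, Liu, Zhang, Zhu and Li [10] call this task *community structure deception*. Their method, REM, adds one edge at a time, always choosing an edge that minimizes the normalized residual entropy of the partition.

This paper concerns the cost of making that choice exactly. The main theorem of [10] (Theorem 2 there) gives $O(Ln)$ time per edge, using stored lists of non-neighbors. To our knowledge this is still the best bound. It is at least linear in $n$ for every added edge, and it is quadratic when communities have bounded size.

Three obstacles stand in the way of a faster method. The objective is a ratio that changes with every insertion, so the ranking of candidates is unstable. An insertion also changes the score of every vertex in the communities of its endpoints. Finally, many of the most attractive pairs may already be edges.

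We overcome these obstacles for any connected graph with $n$ vertices and $m$ edges, and any partition. Our algorithms are deterministic and exact, with real operations at unit cost. (1) After $O(m\log^3 n)$ preprocessing, an optimal edge $\{u,v\}$ is found and added in worst-case time $O((d_u+d_v)\log^3 n)$ (Theorem 1). (2) After $O(m\log^5 n)$ preprocessing, $k$ edges are found and added in total time $O(k\kappa\log^4 n)$, where $\kappa\le\sqrt{2(m+k)}$ is the degeneracy of the final graph (Theorem 2). (3) With the latter preprocessing, a single algorithm meets both bounds on the total time of a run (Corollary 2).

For example, when $m+k=O(n)$, the amortized cost per edge falls from $O(Ln)$ to $O(\sqrt n\log^4 n)$. In general, (2) improves the earlier per-edge bound by a factor of order $Ln/(\kappa\log^4 n)$. It gives no gain only when $L$ is polylogarithmic and $\kappa$ is within a polylogarithmic factor of $n$. The selection rule is that of [10], up to ties, and our claims concern running time only.

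**Related work.** Structural entropy is due to Li and Pan [9]. Hiding a single community is studied in [7, 12, 15], and a recent learning-based attack appears in [13]. These works optimize other objectives. Liu, Fu and Wang [11] add edges greedily to increase the entropy of the degree distribution, which is the denominator of the REM objective. Liu et al. [10] remark that their search takes $O(L^2)$ time if the minimum-degree vertices of the communities are given and non-adjacent. We need no such assumption.

We use several known tools: Dinkelbach's linearization of ratios [5], the dynamic convex hulls of Overmars and van Leeuwen [14], and the canonical intervals of a segment tree [3]. The stopping rule of Algorithm 1 is in the spirit of the threshold algorithm [6]. The levels in Section 4 come from the peeling of Barenboim and Elkin [1] and its dynamic versions [4, 8]. What is new here is a way to store a community at a cost governed by its minimum degree, together with the exchange arguments that limit the search (Lemmas 3–5).

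## 2 Problem Formulation

Let $G=(V,E)$ be a connected simple graph with $V=\{1,\dots,n\}$ and $m$ edges. Write $d_v$ for the degree of $v$, $N(v)$ for its neighborhood, and $N[v]=N(v)\cup\{v\}$. A fixed partition $\mathcal P=\{X_1,\dots,X_L\}$ of $V$ is given, and $c(v)$ is the index of the community of $v$. Let $\nu_s$ be the sum of the degrees in $X_s$, and let $\mu_s$ be twice the number of edges inside $X_s$.

A pair of distinct vertices is *internal* if they share a community, and *cross* otherwise. It is a *non-edge* if it is not in $E$. We write $G\oplus e$ for $G$ with the non-edge $e$ added.

**Definition 1** ([10], equations (2), (4) and (8)). The *normalized residual entropy* of $\mathcal P$ is
$$
\rho_{\mathcal P}(G)=\frac{\sum_{s}\mu_s\ln(2m/\nu_s)}{\sum_{v}d_v\ln(2m/d_v)}. \tag{1}
$$
The *value* of a non-edge $e$ is $\rho_{\mathcal P}(G\oplus e)$. A non-edge of least value is *RE-minimizing*.

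If $L=1$, every value is zero and there is nothing to optimize. We therefore assume $L\ge2$.

**Definition 2.** A *REM structure* supports two operations. An *insertion* adds a given non-edge to the graph. A *query*, made when a non-edge exists, returns an RE-minimizing non-edge. A *REM run* is a sequence $e_1,\dots,e_k$ in which each $e_j$ is RE-minimizing after $e_1,\dots,e_{j-1}$ have been added.

Arithmetic operations, comparisons and logarithms cost one step each, as is implicit in [10]. Unless stated otherwise, all quantities refer to the current graph.

The *degeneracy* of a graph is the least $\kappa$ such that every nonempty subgraph has a vertex of degree at most $\kappa$. It never decreases under insertions. Every vertex set $S$ spans at most $\kappa|S|$ edges. Some subgraph has minimum degree $\kappa$, so $\kappa\le\sqrt{2m}$.

## 3 Local REM: A Degree-Sensitive Deceptor

We first turn vertices into points in the plane. Put $M=2m+2$ and $F(d)=(d+1)\ln(d+1)-d\ln d$. Since $F(d)=\int_d^{d+1}(1+\ln t)\,dt$, the function $F$ is strictly increasing and
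$$
1+\ln d\le F(d)\le 1+\ln(d+1). \tag{2}
$$
Define
$$
A=\sum_s\mu_s\ln\frac M{\nu_s},\qquad B=M\ln M-\sum_v d_v\ln d_v,
$$
$$
\alpha_s=\mu_s\ln\Big(1+\frac1{\nu_s}\Big),\qquad \beta_s=\mu_s\ln\Big(1+\frac2{\nu_s}\Big)+2\ln(\nu_s+2).
$$
Note that $0\le\alpha_s\le1$. The *point* of a vertex $v$ is $(F(d_v),\alpha_{c(v)})$. For $u\ne v$ and real $\lambda$, set
$$
r(u,v)=\frac{A-\alpha_{c(u)}-\alpha_{c(v)}}{B-F(d_u)-F(d_v)},\qquad w_\lambda(v)=\lambda F(d_v)-\alpha_{c(v)}.
$$
Lemma 1 shows that $r$ gives the value of a cross non-edge. It is also defined on edges, which lets us search first and check adjacency afterwards.

Order the vertices by degree, breaking ties by index. The words "first" and "next" always refer to this order.

**Definition 3.** Let $U\subseteq W\subseteq V$. A *table* for $(U,W)$ answers the following requests, or reports that there is no candidate.

- INTERNAL returns an internal non-edge in $U\times W$ of least value.
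- PARTNER$(v)$, for $v\in W$, returns a cross non-edge in $U\times\{v\}$ of least value.
- PAIR returns a cross pair $(x,y)\in U\times W$ that minimizes $r(x,y)$. This pair may be an edge.

During a search, the first remaining vertex of a community can be *discarded* from the $U$-side or the $W$-side. PAIR considers only remaining vertices, and each vertex it returns is the first remaining one of its community on its side. The other two requests ignore discards.

Algorithm 1 uses one table with $U=W=V$. The lemmas after it construct the table and bound the number of rounds.

---

**Algorithm 1:** A local REM query

**Input:** A table for $(V,V)$
**Output:** An RE-minimizing non-edge $e^*$

1. Let $e^*\leftarrow$ INTERNAL, and let $\rho^*$ be its value ($\infty$ if there is none).
2. **while** PAIR returns $(x,y)$ with $r(x,y)<\rho^*$ **do**
   - call PARTNER$(x)$ and PARTNER$(y)$, and update $e^*,\rho^*$ whenever a smaller value is found;
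   - discard $x$ and $y$ from both sides.
3. Undo all discards and **return** $e^*$.

---

**Lemma 1.** *Let $u\neq v$.*

1. *The denominator of $r(u,v)$ is positive. For every $\lambda$, the numbers $r(u,v)-\lambda$ and $w_\lambda(u)+w_\lambda(v)-(\lambda B-A)$ have the same sign.*
2. *A cross non-edge $\{u,v\}$ has value $r(u,v)$. For any cross pair, $r$ does not increase when an endpoint is replaced by a vertex of the same community and no larger degree.*
3. *A non-edge $\{u,v\}$ inside $X_s$ has value*
$$
\frac{A+2\ln M-\beta_s}{B-F(d_u)-F(d_v)}\ \ge\ r(u,v),
$$
*and the numerator on the left is positive.*

*Proof.* Let $d'$ and $\nu'$ be the degrees and volumes after raising $d_u$ and $d_v$ by one. The denominator equals $\sum_z d'_z\ln(M/d'_z)>0$. Multiplying $r(u,v)-\lambda$ by it gives the sign statement.

For a cross pair, the numerator of $r$ equals $\sum_s\mu_s\ln(M/\nu'_s)\ge0$. If the pair is a non-edge, this is the numerator of (1) after insertion. Monotonicity follows because $F$ is increasing.

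An insertion inside $X_s$ replaces the term $\mu_s\ln(M/\nu_s)$ of $A$ by $(\mu_s+2)\ln(M/(\nu_s+2))$. This gives the stated numerator. The new term is positive because $\nu_s<2m$, and the other terms are nonnegative. Finally, $M\ge\nu_s+2$ and $1+2/\nu_s\le(1+1/\nu_s)^2$ imply $2\ln M-\beta_s\ge-2\alpha_s$. $\square$

We use the following result of Overmars and van Leeuwen [14]. The upper convex hull of a set of at most $n$ points can be maintained in a balanced search tree, with worst-case time $O(\log^2 n)$ per insertion or deletion of a point. An extreme point in a given direction is then found in $O(\log n)$ time. We call a point set stored in this way a *hull*. Our points carry labels. Points with equal abscissa are kept in an auxiliary search tree, and only a highest one is passed to the structure of [14].

**Lemma 2.** *Let $S,T$ be nonempty hulls and let $A',B'$ be reals. Suppose that $B'>p_1+q_1$ for all $p\in S$ and $q\in T$. A pair minimizing $(A'-p_2-q_2)/(B'-p_1-q_1)$ can be found in $O(\log^2n)$ time.*

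*Proof.* Consider
$$
g(\lambda)=A'-\lambda B'+\min_{p\in S}(\lambda p_1-p_2)+\min_{q\in T}(\lambda q_1-q_2).
$$
This is a minimum of finitely many strictly decreasing linear functions. Its unique zero $\lambda^*$ is the least ratio, and any minimizers $p,q$ at $\lambda^*$ attain that ratio. Two extreme-point searches evaluate $g(\lambda)$, so any $\lambda$ can be compared with $\lambda^*$ in $O(\log n)$ time.

A vertex of an upper hull is a minimizer at $\lambda^*$ when $\lambda^*$ lies between the slopes of its incident edges, with infinite slopes at the two ends. Binary search over the slopes finds such a vertex in each of $S$ and $T$ using $O(\log n)$ comparisons with $\lambda^*$. $\square$

We now describe the table. For $u\in U$ let $\Gamma(u)=N[u]\cap W$. Thus $(u,v)\in U\times W$ is a non-edge exactly when $v\notin\Gamma(u)$. The *leader* $\ell_s$ is the first vertex of $U\cap X_s$. Put $\gamma_s=|\Gamma(\ell_s)|$, or $\gamma_s=1$ if there is no leader. For $v\in W$, let $f_s(v)$ be the first $u\in U\cap X_s$ with $v\notin\Gamma(u)$, if one exists.

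The table stores the numbers $d_v,\mu_s,\nu_s,m$ and the sums $\sum\mu_s$, $\sum\mu_s\ln\nu_s$ and $\sum d_v\ln d_v$. These determine $A$ and $B$, and they can be updated in constant time. Its *lists* are the sets $\Gamma(u)$, ordered by index, and the following sets in degree order:
$$
U\cap X_s,\qquad W\cap X_s,\qquad Y_s(v)=\{u\in U\cap X_s: v\in\Gamma(u)\}.
$$
Lists are balanced search trees with subtree sizes [2]. Only nonempty lists $Y_s(v)$ are stored, in a search tree indexed by $(s,v)$.

Fix also a balanced binary tree whose leaves are the vertices of $V$. Each node stands for the set of leaves below it and has its own hull. The *record* of community $s$ consists of the following points, with undefined ones omitted.

- **(a)** For each bit position of the community indices there are four hulls, one for each side ($U$ or $W$) and bit value. At every position, the points of the first vertices of $U\cap X_s$ and $W\cap X_s$ go into the hulls given by their side and the bit of $s$.
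- **(b)** The point of $\ell_s$ goes into the hull of every maximal tree node disjoint from $\Gamma(\ell_s)$. For each $v\in\Gamma(\ell_s)$, the point of $f_s(v)$ goes into the hull of the leaf $v$.
- **(c)** Among the pairs $(f_s(v),v)$ with $v$ one of the first $\gamma_s+1$ vertices of $W\cap X_s$, choose a pair $(u,v)$ minimizing $F(d_u)+F(d_v)$. The point $(F(d_u)+F(d_v),\beta_s)$ goes into one further hull shared by all communities.

Each point is labeled with its community and with the vertex or pair that it represents. A record keeps pointers to its points.

**Lemma 3.** *This table answers each request, and performs or undoes each discard, in $O(\log^3n)$ time. Given the lists, the record of community $s$ can be written or erased in $O(\gamma_s\log^3 n)$ time.*

*Proof.* *Records.* The $j$-th elements of $Y_s(v)$ and $U\cap X_s$ agree exactly when the first $j$ elements of $U\cap X_s$ all lie in $Y_s(v)$. Binary search on $j$ therefore finds $f_s(v)$ in $O(\log^2n)$ time. Every maximal node in (b) is a child of a node on a path from the root to a member of $\Gamma(\ell_s)$. There are $O(\gamma_s\log n)$ such nodes, and they are found by walking these paths. A record thus needs $O(\gamma_s)$ evaluations of $f_s$ and $O(\gamma_s\log n)$ hull updates.

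*PAIR and discards.* A discard replaces a vertex by the next one of its list, if any, in $O(\log n)$ hulls of type (a). By Lemma 1(2), some best remaining cross pair consists of first remaining vertices. Two communities are distinct exactly when their indices differ in some bit. It therefore suffices to apply Lemma 2, with $(A',B')=(A,B)$, to each $U$-hull and the $W$-hull with the same position and the opposite bit.

*PARTNER$(v)$.* Consider the hulls on the path from the root to $v$. For each $s$, they contain the point of $f_s(v)$, if it exists, and no other point of community $s$. Indeed, if $v\notin\Gamma(\ell_s)$, then $f_s(v)=\ell_s$ and exactly one maximal node of (b) contains $v$. If $v\in\Gamma(\ell_s)$, no such node contains $v$, and the leaf holds $f_s(v)$.

Temporarily delete the point of community $c(v)$ from these hulls. Apply Lemma 2 to each of them, with $T$ consisting of the point of $v$. By Lemma 1(2), the best result is the required non-edge.

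*INTERNAL.* Let $(u,v)\in U\times W$ be a non-edge inside $X_s$. If $v$ is among the first $\gamma_s+1$ vertices of $W\cap X_s$, then $(f_s(v),v)$ is a candidate in (c), and its degrees are no larger than those of $(u,v)$. Otherwise one of these $\gamma_s+1$ vertices, say $v'$, lies outside $\Gamma(\ell_s)$. Then $(\ell_s,v')$ is a candidate with no larger degrees.

By Lemma 1(3), part (c) therefore stores a best internal non-edge of $X_s$ in $U\times W$. Apply Lemma 2 to the shared hull with $T=\{(0,0)\}$, $A'=A+2\ln M$ and $B'=B$.

Every use of Lemma 2 above involves only pairs of distinct vertices, so its hypothesis holds by Lemma 1(1). $\square$

Given the stored numbers and the sets $\Gamma(u)$, Lemma 3 lets us build a table in time
$$
O\Big(\big(n+\textstyle\sum_{u\in U}|\Gamma(u)|\big)\log^3n\Big). \tag{3}
$$

To insert an edge $\{x,y\}$, erase the records of $c(x)$ and $c(y)$, and remove $x$ and $y$ from the degree-ordered lists. Update the stored numbers and, where defined, $\Gamma(x)$ and $\Gamma(y)$. Then put $x$ and $y$ into the lists where they now belong, and rewrite the erased records.

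A vertex $z$ lies in at most $|\Gamma(z)|+2$ degree-ordered lists if $z\in U$, and in at most one otherwise. No other record changes. This is because the record of $s$ depends only on $\mu_s$, $\nu_s$, and the members of $U\cap X_s$ and $W\cap X_s$ with their degrees and sets $\Gamma$. In particular, it does not depend on $A$, $B$ or $M$.

**Lemma 4.** *Algorithm 1 returns an RE-minimizing non-edge. For every RE-minimizing non-edge $\{u,v\}$, its loop runs at most $d_u+d_v+3$ times.*

*Proof.* Line 1 accounts for the internal non-edges. When the loop ends, any cross non-edge with a discarded endpoint has value at least $\rho^*$, because PARTNER was called on that endpoint. Any other cross non-edge has value at least $\rho^*$ by the loop test. This proves correctness.

Let $\lambda$ be the value of $\{u,v\}$, and put $w=w_\lambda$ and $\theta=\lambda B-A$. Whether this pair is cross or internal, Lemma 1 gives
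$$
w(u)+w(v)\le\theta. \tag{4}
$$
Call a round *far* if neither $x$ nor $y$ lies in $N[u]\cup N[v]$. Different rounds use disjoint pairs, so at most $d_u+d_v+2$ rounds are not far. We show that at most one round is far.

Consider a far round. Suppose first that $u$, $v$ and one of $x,y$, say $x$, share a community. Then $\{x,v\}$ is an internal non-edge, so Lemma 1(3) and the optimality of $\{u,v\}$ give $d_x\ge d_u$. Since $\{u,y\}$ is a cross non-edge, $r(x,y)\ge r(u,y)\ge\lambda$. But line 1 has already set $\rho^*=\lambda$, which contradicts the loop test.

Since that case is excluded and $c(x)\ne c(y)$, we can name $x,y$ so that $c(x)\ne c(v)$ and $c(y)\ne c(u)$. Both $\{x,v\}$ and $\{u,y\}$ are then cross non-edges, so
$$
w(x)+w(v)\ge\theta,\qquad w(u)+w(y)\ge\theta. \tag{5}
$$
By (4) and (5), $w(x)+w(y)\ge\theta$, that is, $r(x,y)\ge\lambda$. The loop test now shows that $\rho^*>\lambda$ at the start of the round.

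It follows that $\{u,v\}$ is cross and that neither endpoint has been discarded. The choice made by PAIR then gives $r(x,y)\le\lambda$, so $w(x)+w(y)\le\theta$. Together with (4), this forces equality in both parts of (5). Hence $r(x,v)=\lambda$, and PARTNER$(x)$ lowers $\rho^*$ to $\lambda$.

Every far round thus starts with $\rho^*>\lambda$ and ends with $\rho^*=\lambda$. This can happen only once. $\square$

**Theorem 1.** *There is a deterministic REM structure with $O(m\log^3n)$ preprocessing time and the following worst-case bounds. Inserting a non-edge $\{x,y\}$ takes $O((d_x+d_y)\log^3n)$ time. A query takes $O((d_u+d_v)\log^3n)$ time, where $\{u,v\}$ is any RE-minimizing non-edge, such as the one returned.*

*Proof.* Use a table for $(V,V)$, so that $|\Gamma(z)|=d_z+1$ for all $z$. The preprocessing bound follows from (3) and $n\le m+1$. The query bound follows from Lemmas 3 and 4.

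Consider the insertion of $\{x,y\}$, with degrees measured beforehand. The leader of $x$'s community has minimum degree in that community. Hence $\gamma_{c(x)}\le d_x+2$ both before and after the insertion, and likewise for $y$. By Lemma 3, the records cost $O((d_x+d_y)\log^3n)$. The list operations cost $O((d_x+d_y)\log n)$. $\square$

REM is meant for sparse networks whose communities are still pronounced. There the chosen endpoints have small degree, even if the network has hubs.

**Corollary 1.** *Suppose that no community has more than $n/2$ vertices, that the average degree $\bar d$ is at most $n/16$, and that the least value of a non-edge is $\lambda>0$. Then an RE-minimizing non-edge is found and inserted in $O(\bar d^{\,2}e^{2/\lambda}\log^3n)$ time. For bounded $\bar d$ and $\lambda$ bounded away from zero, this is $O(\log^3 n)$.*

*Proof.* At least $3n/4$ vertices have degree below $4\bar d$. Fix one of them, $x$. At least $n/4>d_x$ of them lie outside its community, so one of them, $y$, forms a cross non-edge with $x$.

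Let $\{u,v\}$ be RE-minimizing. By (4) and Lemma 1, $w_\lambda(u)+w_\lambda(v)\le w_\lambda(x)+w_\lambda(y)$. Using (2) and $0\le\alpha_s\le1$, we get $d_ud_v\le(4\bar d+1)^2e^{2/\lambda}$. Since $d_u+d_v\le2d_ud_v$, Theorem 1 gives the claim. $\square$

## 4 Layered REM: A Degeneracy-Sensitive Deceptor

Theorem 1 is slow when REM keeps choosing vertices of large degree. To cover that case we use several tables, in each of which all sets $\Gamma(u)$ are small. Such a table admits a short one-sided search.

---

**Algorithm 2:** A one-sided search

**Input:** A table for $(U,W)$ in which every $u\in U$ has at most $K$ neighbors in $W$
**Output:** A non-edge of least value in $U\times W$, if one exists

1. Call INTERNAL.
2. **repeat** $2K+1$ times, or until PAIR has no candidate:
   - let $(x,y)\leftarrow$ PAIR, call PARTNER$(y)$, and discard $y$ from the $W$-side only.
3. Undo all discards and **return** the best non-edge found.

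---

**Lemma 5.** *Algorithm 2 is correct and takes $O((K+1)\log^3n)$ time.*

*Proof.* The time bound follows from Lemma 3, and line 1 accounts for the internal non-edges. Let $(u,v)\in U\times W$ be a cross non-edge of value $\lambda$. We show that a non-edge of value at most $\lambda$ is found. This is clear if $v$ is ever discarded.

Otherwise $(u,v)$ is always available to PAIR. The loop then produces cross pairs $(x_i,y_i)$ for $1\le i\le2K+1$, with distinct $y_i$ and $r(x_i,y_i)\le\lambda$. Let $z$ minimize $w_\lambda$ on $U$. Let $z'$ minimize it on $U\setminus X_{c(z)}$, if that set is nonempty.

Put $z_i=z$ if $c(y_i)\ne c(z)$, and $z_i=z'$ otherwise. In the second case $z'$ exists, because $x_i\in U\setminus X_{c(z)}$. In both cases $(z_i,y_i)$ is a cross pair with $w_\lambda(z_i)\le w_\lambda(x_i)$. Lemma 1(1) gives $r(z_i,y_i)\le\lambda$.

The vertices $z$ and $z'$ together have at most $2K$ neighbors in $W$. So some $(z_i,y_i)$ is a non-edge, and PARTNER$(y_i)$ returns a non-edge of value at most $\lambda$. $\square$

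Let $\Lambda=\lfloor\log_2n\rfloor+1$, and fix an integer $\tau\ge1$. In the initial graph, put $V_1^0=V$, and let $V_{i+1}^0$ consist of the vertices of $V_i^0$ that have more than $\tau$ neighbors in $V_i^0$.

**Definition 4.** The *$\tau$-hierarchy* is a chain $V_1\supseteq V_2\supseteq\cdots$ that starts as $V_i=V_i^0$. The *level* of $v$ is the largest $i$ with $v\in V_i$, and its *up-degree* is its number of neighbors in that $V_i$. After each insertion, while some vertex has up-degree above $3\tau$, we take such a vertex of highest level $i$ and *promote* it by adding it to $V_{i+1}$.

**Lemma 6.** *Suppose that $j\ge0$ insertions have been made and that the current degeneracy $\kappa$ satisfies $\tau\ge4\kappa$. At every moment up to the next insertion, $V_{\Lambda+1}=\emptyset$ and the total number of promotions is at most $2\Lambda j/\tau$.*

*Proof.* The edge set and the sets $V_i$ only grow. Hence every vertex of $V_{i+1}$ has more than $\tau$ neighbors in $V_i$. This gives $\tau|V_{i+1}|\le2\kappa|V_i|$, so $|V_{i+1}|\le|V_i|/2$ and $V_{\Lambda+1}=\emptyset$.

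Let $D_i=V_i\setminus V_i^0$, the set of vertices that have been promoted into $V_i$. Take $v\in D_{i+1}$. Its initial level was at most $i$, so at most $\tau$ initial edges join it to $V_i^0$. It now has more than $3\tau$ neighbors in $V_i$. Therefore more than $2\tau$ of its edges are inserted edges or lead to $D_i$.

Summing over $v\in D_{i+1}$ counts each edge at most twice. The set $D_i\cup D_{i+1}$ spans at most $\kappa(|D_i|+|D_{i+1}|)$ edges, so
$$
2\tau|D_{i+1}|\le2j+\frac\tau2\big(|D_i|+|D_{i+1}|\big).
$$
Thus $3\tau|D_{i+1}|\le4j+\tau|D_i|$. As $D_1=\emptyset$, induction gives $|D_i|\le2j/\tau$ for all $i$. The number of promotions is $\sum_{i\le\Lambda}|D_i|\le 2\Lambda j/\tau$. $\square$

We *abandon* a hierarchy if $V^0_{\Lambda+1}\neq\emptyset$, or if its next promotion would violate either conclusion of Lemma 6. By that lemma, this happens only when $\tau<4\kappa$. Until then, the hierarchy keeps a table for $(V_i\setminus V_{i+1},\,V_i)$ for each $i\le\Lambda$.

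**Lemma 7.** *A $\tau$-hierarchy and its tables are built in $O(m\log^4n)$ time. Until it is abandoned, it processes its first $j$ insertions in total time $O(j\tau\log^4n)$ and answers each query in $O(\tau\log^4n)$ time.*

*Proof.* Computing $V_1^0,\dots,V_{\Lambda+1}^0$ and the sets $\Gamma(u)$ takes $O(m\log n)$ time. Each vertex is on the $U$-side of exactly one table. Summing (3) over the tables gives $O((n\Lambda+m)\log^3n)=O(m\log^4n)$.

Up-degrees never exceed $3\tau+1$. Indeed, an insertion raises each of them by at most one. A promotion from level $i$ does not raise the up-degree of the promoted vertex. It raises only up-degrees at level $i+1$, each by at most one, and these were at most $3\tau$ by the choice of $i$.

Consequently every set $\Gamma(u)$ has size $O(\tau)$, and any record is rewritten in $O(\tau\log^3n)$ time. Inserting an edge into all $\Lambda$ tables costs $O(\tau\log^4n)$.

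A promotion of $v$ from level $i$ affects two tables. In table $i$, the vertex $v$ leaves $U$ and stays in $W$. In table $i+1$, it joins both sides. Its new set $\Gamma(v)$ is found by filtering the old one by level. For each neighbor $z$ of level $i+1$, we add $v$ to $\Gamma(z)$ and $z$ to $Y_{c(z)}(v)$. All these neighbors lie in the old $\Gamma(v)$.

So a promotion takes $O(\tau)$ list operations, and only the records of $c(v)$ and of these $c(z)$ need rewriting. Its cost is $O(\tau^2\log^3n)$. The abandonment rule allows at most $2\Lambda j/\tau$ promotions, for a total of $O(j\tau\log^4n)$.

For a query, run Algorithm 2 with $K=3\tau$ on each table and take the best result. Every non-edge lies in $(V_i\setminus V_{i+1})\times V_i$, where $i$ is the lower level of its endpoints. Lemma 5 gives correctness and the time bound. $\square$

**Theorem 2.** *There is a deterministic REM structure with $O(m\log^5n)$ preprocessing time that processes any sequence of $k$ insertions and $q$ queries in total time $O((k+q)\kappa\log^4n)$. Here $m$ is the initial number of edges, and $\kappa\le\sqrt{2(m+k)}$ is the degeneracy of the final graph. None of $k,q,\kappa$ needs to be known in advance.*

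*Proof.* Build the $\tau$-hierarchy of the initial graph for $\tau=1,2,4,\dots$, up to the first power of two that is at least $4n$. This takes $O(m\log^5n)$ time. The last of these hierarchies is never abandoned.

Send all operations to the hierarchy with the smallest $\tau$ that has not been abandoned. When it is abandoned, move to the next available one and replay the insertions made so far. Earlier queries are not replayed.

If the $\tau$-hierarchy is ever used, then either $\tau=1$ or the $(\tau/2)$-hierarchy was abandoned. In both cases $\tau<8\kappa$. The values of $\tau$ that are used therefore sum to less than $16\kappa$. By Lemma 7, all insertions and replays cost $O(k\kappa\log^4n)$, and each query costs $O(\kappa\log^4n)$. $\square$

**Corollary 2.** *After $O(m\log^5n)$ preprocessing, a REM run $e_1,\dots,e_k$ can be computed deterministically in time*
$$
O\Big(\min\Big\{\sum_{j=1}^k\operatorname{vol}(e_j)\log^3n,\ \ k\kappa\log^4n\Big\}\Big).
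$$
*Here $k$ is at most the number of non-edges, $\operatorname{vol}(e_j)$ is the sum of the degrees of the endpoints of $e_j$ when it is chosen, and $\kappa$ is the degeneracy of the final graph.*

*Proof.* Run the structures of Theorems 1 and 2 as two processes that alternate single steps. For $j=1,\dots,k$, each process makes a query, defines $e_j$ to be its answer unless the other process has already defined it, and inserts $e_j$. Stop as soon as $e_k$ is defined.

Both processes follow the same REM run. The query bound of Theorem 1 holds for every RE-minimizing non-edge, so it holds for $e_j$ whichever process chose it. Each process thus obeys its own bound, and the elapsed time is within a constant factor of the smaller one. $\square$

## 5 Conclusions and Future Work

After near-linear preprocessing, an exact REM step need not scan the communities or the vertices. Up to logarithmic factors, its cost is bounded by the degrees of the chosen endpoints in the worst case, or by the final degeneracy in the amortized sense. These bounds are asymptotic. We have not implemented the algorithms, and we do not claim that the bounds are optimal.

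Natural next questions are (1) whether the degeneracy bound can be made worst-case; (2) whether every REM run can be computed in time nearly linear in $m+k$; and (3) how hard it is to choose the best set of $k$ edges jointly, rather than one at a time.
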